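# A Short Convergence Proof for the Approximate Relevant Set Method

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of Tillmann and Zhang's convergence theorem for the approximate relevant set method, a training procedure for statistical machine translation. The proof examines a single iteration, the one at which the iteration number times the optimality gap is largest. At that iteration the gap cancels from the sum of two standard inequalities, and the rate follows. The argument uses no dual problem, solves no recurrence, and takes no sum over iterations. Under the original assumptions, it improves the leading constant by a factor of four and removes the initial logarithmic phase.**

***Index Terms*—Relevant set method, cutting-plane method, convergence rate, discriminative learning.**

## I. Introduction

A translation decoder chooses among a very large number of candidate outputs. Tillmann and Zhang [1] train its weight vector $w$ by minimizing a regularized objective

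$$Q(w)=R(w)+\lambda\|w\|^2, \tag{1}$$

where the convex loss $R$ involves a maximum over all competing candidates. Since these cannot be listed, their method keeps a small *relevant set* for each training sentence. Iteration $\ell$ enlarges these sets and computes the minimizer $w_\ell$ of the corresponding restricted objective $Q_\ell$. The main theorem of [1] states that the gap $\delta_\ell=\min Q-\min Q_\ell$ decreases like $1/\ell$, with constants that do not involve the number of candidates.

The subject of this paper is the proof of that theorem. The original argument derives a quadratic recurrence for $\delta_\ell$, splits it into two cases, and solves it in two phases. Here we look only at the index $j$ that maximizes $j\delta_j$. The step from $w_{j-1}$ to $w_j$ cannot be long, because a long step would have made this product decrease. A short step, in turn, is possible only when the gap is small. This gives

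$$\lambda\|w_\ell-\hat w\|^2\le\delta_\ell\le\frac{M^2}{\lambda\ell}, \tag{2}$$

where $\hat w$ minimizes $Q$ and $M$ bounds the gradients encountered. Eq. 2 implies the theorem of [1].

Section II fixes the training criterion, and Section III describes the algorithm. Section IV contains the proof. Section V compares it with earlier arguments and credits its ingredients. The Appendix deals with an ambiguity in the gradient bound as printed in [1].

## II. Training Criterion

We use the setting of [1], with the Euclidean norm and $\lambda>0$. Each training sentence $\mathbf S_i$, $i=1,\dots,N$, has a finite candidate set $V(\mathbf S_i)$. A proper subset $V_K(\mathbf S_i)$ of size $K$ is designated as the truth, and the other candidates are the alternatives. A non-negative loss $\psi(w,\mathbf z,\mathbf z')$ compares a true candidate $\mathbf z$ with an alternative $\mathbf z'$. Put

$$\Phi(w,V_K,V)=\frac1K\sum_{\mathbf z\in V_K}\ \max_{\mathbf z'\in V-V_K}\psi(w,\mathbf z,\mathbf z'),$$

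where an empty maximum is $0$. The objective in Eq. 1 is

$$Q(w)=\frac1N\sum_{i=1}^N\Phi(w,V_K(\mathbf S_i),V(\mathbf S_i))+\lambda\|w\|^2. \tag{3}$$

As in [1], we assume that $\Phi(w,V,V')$ is convex in $w$. Then $Q$ has a unique minimizer $\hat w$.

## III. Approximate Relevant Set Method

Table I restates the algorithm analyzed in [1, Table X]. The function $Q_\ell$ is defined by Eq. 3 with each $V(\mathbf S_i)$ replaced by the relevant set $V^{(r)}_\ell(\mathbf S_i)$. In particular $Q_0(w)=\lambda\|w\|^2$, so $w_\ell$ minimizes $Q_\ell$ for $\ell=0$ as well. The gap is

$$\delta_\ell=Q(\hat w)-Q_\ell(w_\ell).$$

TABLE I
THE RELEVANT SET ALGORITHM OF [1]

> Start with $w_0=0$ and $V_0^{(r)}(\mathbf S_i)=\emptyset$ for all $i$.
>
> **For** $\ell=1,\dots,L$:
>
> 1. For every $i$ and every $\mathbf z_k\in V_K(\mathbf S_i)$, choose an alternative $\tilde{\mathbf z}_k^\ell(\mathbf S_i)$ that maximizes $\psi(w_{\ell-1},\mathbf z_k,\cdot)$ on $V(\mathbf S_i)-V_K(\mathbf S_i)$.
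> 2. Add these alternatives to $V^{(r)}_{\ell-1}(\mathbf S_i)$ to form $V^{(r)}_\ell(\mathbf S_i)$.
> 3. Let $w_\ell$ be the minimizer of $Q_\ell$.

The gradients of the selected regularized losses are measured by

$$M_\ell=\max_{i,\ \mathbf z_k\in V_K(\mathbf S_i)}\big\|\nabla_w\psi(w_{\ell-1},\mathbf z_k,\tilde{\mathbf z}^\ell_k(\mathbf S_i))+2\lambda w_{\ell-1}\big\|,\qquad M=\max_{1\le\ell\le L}M_\ell. \tag{4}$$

In [1] the regularizer's contribution is printed as $\lambda w$. The proof there uses $M_\ell$ to bound the gradient of $Q_\ell$ at $w_{\ell-1}$, which calls for Eq. 4. The Appendix shows that the theorem also holds with the printed coefficient.

## IV. Convergence Proof

We first record the textbook lower bound for a strongly convex function [2], taken at $w_\ell$ and at $w_{\ell-1}$. Its proof is included because $Q_\ell$ need not be differentiable.

*Lemma 1:* For every $w$,

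$$Q_\ell(w)\ge Q_\ell(w_\ell)+\lambda\|w-w_\ell\|^2\qquad(0\le\ell\le L), \tag{5}$$

$$Q_\ell(w)\ge Q(w_{\ell-1})-M_\ell\|w-w_{\ell-1}\|+\lambda\|w-w_{\ell-1}\|^2\qquad(1\le\ell\le L). \tag{6}$$

*Proof:* Suppose that a function $h\le Q_\ell$ equals $Q_\ell$ at a point $u$ and is differentiable there. Since $Q_\ell-\lambda\|\cdot\|^2$ is convex, for $0<t<1$ we have

$$h(u+t(w-u))\le(1-t)Q_\ell(u)+tQ_\ell(w)-\lambda t(1-t)\|w-u\|^2.$$

Subtracting $h(u)=Q_\ell(u)$, dividing by $t$, and letting $t\to0$ gives

$$Q_\ell(w)\ge Q_\ell(u)+\nabla h(u)^T(w-u)+\lambda\|w-u\|^2.$$

For Eq. 5, take $u=w_\ell$ and $h$ constant. For Eq. 6, take $u=w_{\ell-1}$ and let $h(w)$ be the average of $\psi(w,\mathbf z_k,\tilde{\mathbf z}_k^\ell(\mathbf S_i))+\lambda\|w\|^2$ over $i$ and $k$. Then $h\le Q_\ell\le Q$ by step 2, all three agree at $u$ by step 1, and $\|\nabla h(u)\|\le M_\ell$. ■

The lemma also covers a convex nonsmooth $\psi$, with $\nabla_w\psi$ in Eq. 4 read as a subgradient: in $h$, replace each loss by the corresponding supporting affine function.

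The second assertion below is Theorem 1 of [1].

*Theorem 1:* For $1\le\ell\le L$,

$$\lambda\|w_\ell-\hat w\|^2\le\delta_\ell\le\frac{M^2}{\lambda\ell}.$$

In particular, let $A=2M^2/\lambda>0$ and $\ell_*=\max(0,\log_2(Q_1(0)/A))$. Then for $\ell_*\le\ell\le L$,

$$\delta_\ell\le\frac{2A}{\ell-\ell_*+2},\qquad\|w_\ell-\hat w\|\le\sqrt{\frac{2A}{\lambda(\ell-\ell_*+2)}}. \tag{7}$$

*Proof:* The relevant sets only grow, so $Q_0\le Q_1\le\dots\le Q_L\le Q$. Hence Eq. 5 at $w=\hat w$ gives $\delta_\ell\ge\lambda\|w_\ell-\hat w\|^2\ge0$ for $0\le\ell\le L$.

Choose $j\in\{1,\dots,L\}$ to maximize $j\delta_j$, and let $r=\|w_j-w_{j-1}\|$. Eq. 5 gives $Q_j(w_j)\ge Q_{j-1}(w_j)\ge Q_{j-1}(w_{j-1})+\lambda r^2$, and Eq. 6 gives $Q_j(w_j)\ge Q(\hat w)-Mr+\lambda r^2$. In terms of the gap, these read

$$\delta_j+\lambda r^2\le\delta_{j-1}, \tag{8}$$

$$\delta_j+\lambda r^2\le Mr. \tag{9}$$

Add $j-1$ times Eq. 8 to Eq. 9:

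$$j\delta_j+j\lambda r^2\le(j-1)\delta_{j-1}+Mr\le j\delta_j+Mr.$$

The last inequality holds by the choice of $j$ (for $j=1$ it says $0\le\delta_1$). Cancelling $j\delta_j$ leaves $jr\le M/\lambda$. By Eq. 9, for every $1\le\ell\le L$,

$$\ell\delta_\ell\le j\delta_j\le Mjr\le M^2/\lambda.$$

This is the first assertion.

For $\ell\ge1$, Eq. 7 follows from $A/(2\ell)\le2A/(\ell+2)$ and $0\le\ell_*\le\ell$. The value $\ell=0$ is allowed only if $Q_1(0)\le A$, and then $\delta_0=Q(\hat w)\le Q(0)=Q_1(0)\le A$, as required. ■

## V. Comparison and Future Work

The algorithm and the bound in Eq. 7 are due to Tillmann and Zhang [1]. Their proof contains Eq. 8, the bound on $\|w_\ell-\hat w\|$ in terms of $\delta_\ell$, and Eq. 9 without the term $\lambda r^2$. It then eliminates $r$ to obtain

$$\delta_\ell\le\delta_{\ell-1}-\lambda M_\ell^{-2}\delta_\ell^2. \tag{10}$$

A case distinction makes this implicit recurrence explicit, and a further lemma solves it by a halving phase followed by an induction. Any proof through Eq. 10 must treat the start separately, since the recurrence allows $\delta_1$ to be arbitrarily large when $\delta_0$ is large. The present proof keeps the term $\lambda r^2$ and eliminates the gap instead of the step length. The initial gap then enters only with coefficient zero, and none of these steps is needed.

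The method is a relative of cutting-plane training for structural support vector machines [3]. Rates of order $1/\ell$ for such methods were proved in [4], [5] by estimating the progress of a line search in a dual problem and solving the resulting recurrence. They also follow by identifying the cutting-plane method with the fully corrective Frank–Wolfe method on the dual [6]. That route needs both the duality and the Frank–Wolfe convergence theorem.

The closest recent arguments concern the null steps of proximal bundle methods. Díaz and Grimmer [7] use a quadratic recurrence. Liao and Zheng [8, Lemmas 1–3] study the same gap as we do, prove the analogue of Eq. 8, and bound the gap in terms of the step length. For Lipschitz losses they arrive at a recurrence of the form of Eq. 10. Liang [9, Proposition 2.3], building on work with Monteiro [10], avoids a nonlinear recurrence. He combines the old lower bound with the new cut using the weight sequence $j(j+1)/2$, removes the step length by Young's inequality, and sums over the iterations. A term involving the first gap remains and is bounded separately. Our addition of Eq. 8 and Eq. 9 is a weighted combination of this known kind. Making it at the maximizing index dispenses with Young's inequality, the summation, and the initial estimate. These papers also prove results that we do not address, such as rates under Hölder smoothness [8] and bounds on a computable primal-dual gap [9].

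Choosing an extremal index is itself a standard substitute for induction. The underlying alternative, that an error is either already small or drops quickly, is familiar from the analysis of greedy approximation [11]. The contribution here is the observation that this choice reduces the rate analysis to one cancellation between Eq. 8 and Eq. 9. We know of no earlier proof of the theorem along these lines.

Two questions remain. We do not claim that the constant in Eq. 2 is optimal. Also, like the theorem in [1], our result assumes exact maximization in step 1 and exact minimization in step 3. It does not cover the variant used in the experiments of [1], which adds the decoder's top-scoring output and trains by stochastic gradient steps.

## Appendix

Let $M'_\ell$ and $M'$ be defined by Eq. 4 with $\lambda w_{\ell-1}$ in place of $2\lambda w_{\ell-1}$, following the coefficient printed in [1]. Let $A'=2M'^2/\lambda>0$.

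*Corollary 1:* Eq. 7 remains true when $A$ is replaced by $A'$ throughout, including in the definition of $\ell_*$.

*Proof:* Since $w_0=0$, we have $M_1=M_1'\le M'$. For $\ell\ge1$, apply Eq. 5 at $w=0$, and then Eq. 6 for $Q_1$ at $w=w_\ell$. With $Q_1\le Q_\ell\le Q$, this gives

$$Q(0)\ge Q_1(w_\ell)+\lambda\|w_\ell\|^2\ge Q(0)-M_1\|w_\ell\|+2\lambda\|w_\ell\|^2.$$

Thus $\lambda\|w_\ell\|\le M'/2$ for all $\ell$, and $M\le3M'/2$ by the triangle inequality.

For $\ell\ge3$, Theorem 1 gives $\delta_\ell\le9A'/(8\ell)\le2A'/(\ell+2)$. For $\ell=1,2$, Theorem 1 with $L=1$ gives $\delta_\ell\le\delta_1\le M_1^2/\lambda\le A'/2\le2A'/(\ell+2)$. The case $\ell=0$ and the bound on $\|w_\ell-\hat w\|$ follow as in Theorem 1. ■
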